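# Zero-error dissimilarity based classifiers of fixed degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers that are polynomials in the dissimilarities of an object to finitely many prototypes. The measure may be asymmetric and non-metric. It is assumed to be continuous and semialgebraic in finitely many bounded object parameters, as the usual shape distances are. We characterise the measures for which one fixed degree gives zero error for all separated classes, however narrow their gap and however complicated their shape. This happens if and only if no infinite set of distinguishable objects has a dissimilarity matrix of finite rank. Otherwise every degree is, on some problem, hardly better than guessing. All metrics meet the criterion, and so does a suitable root of every non-negative measure that vanishes exactly for identical objects. A linear program finds the classifier from a finite training set.

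## 1 Introduction

An object for which no good features are known can be described by its dissimilarities to a set of prototypes. These numbers are the coordinates of a dissimilarity space, in which linear or quadratic classifiers may be trained. In experiments such classifiers often outperform the nearest neighbour rule [2].

Duin and Pękalska [1] observed that classes need not overlap in this representation, even for non-metric measures. They argued that if the objects depend continuously on finitely many bounded parameters and the classes have a gap, then finitely many prototypes define a classifier without errors. Their decision function is a sum of exponentials that imitates the nearest neighbour rule. It has to be made steeper as the gap narrows. This leaves open whether classifiers of the traditional kind, polynomials of a degree chosen in advance, can be free of errors.

The Stone–Weierstrass theorem supplies a separating polynomial, but its degree depends on the classes. Degree one is known to suffice for universal kernels [3], for metrics of strong negative type [4] and for ridge functions with a non-polynomial profile [5]. These results rely on definiteness or on a special form, and degree one already fails for the city block distance in the plane. For general metrics, von Luxburg and Bousquet [6] obtain all Lipschitz classifiers by allowing maxima and minima of distance functions. Ashlagi, Livni, Moran and Waknine [7] study learning when a separating linear combination of distances is assumed to exist. We know of no earlier criterion for a fixed degree.

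We work with semialgebraic measures. They include everything computed from the object parameters by a bounded number of arithmetic operations, roots and comparisons, and by optimising over matchings or rigid motions.

First, we prove that finite rank is the only obstruction to a fixed degree (Theorem 4.2). In its absence the degree is bounded in terms of the size of the formula for the measure. It exceeds the degree needed for finite training sets by at most twice the number of object parameters.

Second, we show that the obstruction is absent for metrics and for common non-metric shape distances, and that it can be removed by taking a root (Section 5). For metrics the result extends to all o-minimal structures, which admit logarithms and analytic geodesic distances (Section 6).

Third, we show that a linear program, with no parameter that depends on the classes, reaches exactly zero error after finitely many examples (Section 7).

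Together these results show that the degree is a property of the measure alone. A harder problem asks only for more prototypes and more examples.

## 2 Intuition

Let the objects be the numbers in $[0,1]$, and compare three measures that define the same nearest neighbour rule.

For $D=(x-y)^2$ a classifier of degree $k$ is a polynomial of degree at most $2k$ in $x$. It changes sign at most $2k$ times, whatever the number of prototypes. For $D=|x-y|$ three nearby prototypes combine into a narrow peak, because $D(x,\cdot)$ has a kink that moves with $x$. The measure $(x-y)^2/(1+(x-y)^2)$ is smooth, but it has complex poles $y=x\pm i$ that move with $x$, and these also yield peaks.

We will show that a semialgebraic measure has just these two types of behaviour. Either its rank is finite, or linear combinations of dissimilarities can be focused on a set of objects of lower dimension.

If two classes cannot be separated with degree $k$, they carry two distributions with the same moments up to order $k$. Reweighting both by the square of a focused combination costs two orders and removes a dimension. Repeating this leads to a set of finite rank. If all such sets are finite, their size is bounded, and interpolation gives a contradiction for large $k$.

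## 3 Conditions

Objects are identified with their parameter vectors, and $X$ is the set of all objects. A semialgebraic set has *complexity* at most $c$ if it is a Boolean combination of sign conditions on at most $c$ real polynomials of degree at most $c$. The coefficients are unrestricted.

**Condition 3.1** $X\subset\mathbb R^n$ is compact and non-empty, and $D:X\times X\to\mathbb R$ is continuous.

**Condition 3.2** The graph of $D$ is semialgebraic, of complexity at most $c$.

The *row* of an object $x$ is the function $D(x,\cdot)$ on $X$. The *rank* of $S\subset X$ is the dimension of the span of its rows. It equals the dimension of the span of the functions $D(\cdot,p)|_S$, $p\in X$. Our criterion is the following.

**Condition 3.3** Every subset of $X$ of finite rank has only finitely many different rows.

Objects with equal rows cannot be told apart by any dissimilarity based classifier. This is the only overlap that we exclude.

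**Definition 3.1** A *problem* is a pair of non-empty compact sets $A,B\subset X$ such that no object of $A$ has the same row as an object of $B$.

If $D(x,y)=0$ exactly when $x=y$, as in [1], every pair of disjoint non-empty compact sets is a problem. The classes need not be semialgebraic.

**Definition 3.2** $V_k$ is the space of functions $x\mapsto F(D(x,p_1),\dots,D(x,p_N))$, where $N$ is arbitrary, $p_i\in X$, and $F$ is a real polynomial of degree at most $k$. Sets $A,B$ are *$k$-separable* if some $P\in V_k$ is positive on $A$ and negative on $B$.

We use the following standard facts on semialgebraic sets [8, 9].

* **F1.** A set defined by a fixed first-order formula from real constants and sets of bounded complexity has bounded complexity. For non-empty $Y$, $\dim(\overline Y\setminus Y)<\dim Y$.
* **F2.** A set of bounded complexity is a disjoint union of boundedly many cells of bounded complexity. Each cell is a connected real analytic manifold, and is the image of some $\mathbb R^m$ under a homeomorphism whose graph has bounded complexity. In particular the set has boundedly many components, and boundedly many points if it is finite.
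* **F3.** A point can be chosen semialgebraically from each member of a semialgebraic family of non-empty sets. A semialgebraic function of one variable is $C^2$ outside a finite set.

The bounds follow from the usual statements by treating the coefficients as additional variables.

## 4 The existence of a zero-error classifier of fixed degree

Conditions 3.1 and 3.2 are assumed throughout this section. We start with the familiar dual description of separability.

**Definition 4.1** Probability measures $\alpha$ on $A$ and $\beta$ on $B$ are *twins of order $k$* if $\int P\,d\alpha=\int P\,d\beta$ for all $P\in V_k$.

**Lemma 4.1** Non-empty compact sets $A,B$ are $k$-separable if and only if they carry no twins of order $k$.

Proof: A separating polynomial excludes twins. Conversely, suppose that there are none. The pairs $(\alpha,\beta)$ form a weakly compact convex set, so there are $P_1,\dots,P_r\in V_k$ such that the vector $(\int P_i\,d(\alpha-\beta))_{i\le r}$ is never zero. These vectors form a compact convex set. Hence some linear combination $P$ of the $P_i$ has $\int P\,d(\alpha-\beta)>0$ for all pairs. Point masses give $\min_AP>\max_BP$, and subtracting a constant gives a separating polynomial. q.e.d.

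**Definition 4.2** Let $Z\subset Y\subset X$ be closed and let $\mu$ be a probability measure on $Y$. We say that $\mu$ *can be focused on $Z$* if for every compact $E\subset Y\setminus Z$ and every $\varepsilon>0$ there is a $Q\in V_1$ with $\int_EQ^2d\mu<\varepsilon\int Q^2d\mu$.

If $\mu$ cannot be focused on $Z$, there are a compact $E\subset Y\setminus Z$ and a constant $C$ with

$$\|Q\|_{L^2(\mu)}\le C\,\|Q\|_{L^2(\mu|_E)}\qquad\text{for all }Q\in W,\tag{1}$$

where $W$ is the closed complex span of $V_1$ in $L^2(\mu)$. Restriction to $E$ is then an isomorphism from $W$ onto a closed subspace of $L^2(\mu|_E)$.

Focusing moves twins to a smaller set. The device of reweighting by a square is known from sum-of-squares rounding [10].

**Lemma 4.2** Let $\alpha,\beta$ be twins of order $k+2$, supported in $Y$. If $\mu=(\alpha+\beta)/2$ can be focused on $Z$, then $A\cap Z$ and $B\cap Z$ carry twins of order $k$.

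Proof: Let $E_j=\{x\in Y:\operatorname{dist}(x,Z)\ge1/j\}$. Choose $Q_j\in V_1$ with $\int Q_j^2d\mu=1$ and $\int_{E_j}Q_j^2d\mu<1/j$. Since $Q_j^2V_k\subset V_{k+2}$, the measures $Q_j^2\alpha$ and $Q_j^2\beta$ both have mass one and are twins of order $k$. Each gives $E_j$ a mass of at most $2/j$. Weak limits along a common subsequence are the required twins. q.e.d.

Both lemmas use only Condition 3.1. They remain true when the prototypes are restricted to a subset of $X$.

Next we need that algebraic functions with prescribed singular points span a space of bounded dimension. This is the classical norm argument.

**Lemma 4.3** Let $\Sigma\subset\mathbb C\setminus\{0\}$ have at most $s$ points. Consider the holomorphic germs $y$ at $0$ that continue along every path in $\mathbb C\setminus\Sigma$ and satisfy $H(t,y(t))=0$ for some non-zero polynomial $H$ of degree at most $d$. Let $\mathcal E$ be their linear span. There is an $\omega=\omega(s,d)$ such that each element of $\mathcal E$ is determined by its Taylor coefficients of order at most $\omega$.

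Proof: The group $\Gamma=\pi_1(\mathbb C\setminus\Sigma,0)$ has at most $s$ generators and acts on $\mathcal E$ by continuation. Each germ $y$ as above has an orbit of size at most $d$, as its continuations are roots of $H$. So $\mathcal E$ is fixed by the intersection $\Gamma_0$ of the kernels of all homomorphisms from $\Gamma$ to the symmetric group $S_d$. There are at most $(d!)^s$ of these. Hence $\Gamma_0$ is normal, of index at most $J=(d!)^{(d!)^s}$.

By Cauchy's bound for roots, all branches of $y$ are $O(|t-t_0|^{-d})$ at each $t_0\in\Sigma$ and $O(|t|^d)$ at infinity. The same then holds for every $f\in\mathcal E$. If $f\ne0$, the product of the $\gamma f$ over $\gamma\in\Gamma/\Gamma_0$ is therefore a non-zero rational function. Its poles lie in $\Sigma\cup\{\infty\}$ and have order at most $Jd$. It vanishes at $0$ to order at most $\omega=Jd(s+1)$, and so does its factor $f$. q.e.d.

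The main step is the alternative announced in Section 2. It holds for arbitrary measures $\mu$, however singular.

**Lemma 4.4** Let $Y\subset X$ be closed and semialgebraic, of dimension $e\ge1$ and complexity at most $c_1$. There is a $c_2=c_2(n,c,c_1)$ such that every probability measure $\mu$ on $Y$ has one of the following properties.

1. It can be focused on a closed semialgebraic $Z\subset Y$ of dimension less than $e$ and complexity at most $c_2$.
2. Its support has rank at most $c_2$.

Proof: In this proof, bounds on complexities, degrees and dimensions depend only on $n,c,c_1$. We construct sets $Z_a$ of lower dimension and bounded complexity. Assuming that $\mu$ can be focused on none of them, we bound the rank.

By F2, $X$ is covered by boundedly many cells $\varphi(\mathbb R^m)$. Fix one, and put
$$K(x,u)=D(x,\varphi(u)),\qquad \Phi(u)=K(\cdot,u)\in W .$$
It suffices to bound the dimension of the span of $\Phi(\mathbb R^m)$, because a continuous function that vanishes $\mu$-almost everywhere vanishes on the support. We may assume $m\ge1$.

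*Step 1: equations with regular roots.* Let the graph of $K$ be described by sign conditions on polynomials $F_1,\dots,F_l$ in $(x,u,y)$. For each $(x,u)\in X\times\mathbb R^m$, some $F_j(x,u,\cdot)$ is a non-zero polynomial with root $K(x,u)$. Otherwise all signs would be constant for $y$ near $K(x,u)$, which is impossible for a graph.

For $(x,u)\in\mathbb R^n\times\mathbb C^m$ let $I=\{j:F_j(x,u,\cdot)\not\equiv0\}$. The *type* of $(x,u)$ consists of $I$, the degree of $\prod_{j\in I}F_j(x,u,\cdot)$, and the number of its distinct complex roots. The type is determined by which members of a finite list $\mathcal G$ of real polynomials in $(x,u)$ vanish. For $\mathcal G$ take the coefficients of the $F_j$ in $y$ and, for every $I$ and every possible degree, the minors of the Sylvester matrix of the product and its derivative. The size and the degrees of $\mathcal G$ are bounded.

Decompose $Y$ into cells and let $Y_1,\dots,Y_h$ be those of dimension $e$. Let $G_i$ be the product of the members of $\mathcal G$ that do not vanish identically on $Y_i\times\mathbb R^m$. This is a connected analytic manifold, so $G_i$ does not vanish identically on it either. The other members of $\mathcal G$ vanish on all of $Y_i\times\mathbb C^m$. Hence the type is constant on
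$$\Omega_i=\{(x,u)\in Y_i\times\mathbb C^m:G_i(x,u)\ne0\}.$$
Let $H_i=\prod_{j\in I}F_j$ for this type. Then

$$H_i(x,u,K(x,u))=0\qquad\text{on }Y_i\times\mathbb R^m,\tag{2}$$

first on the dense subset where $G_i\neq0$, and then everywhere by continuity.

Choose $x_i\in Y_i$ with $G_i(x_i,\cdot)\not\equiv0$ and put $\sigma(u)=\prod_iG_i(x_i,u)$. This is a non-zero polynomial of bounded degree. Let $Z_*$ be the closure of the union of the cells of lower dimension and the sets $\overline{Y_i}\setminus Y_i$. For $a\in\mathbb C^m$ with $\sigma(a)\ne0$ define
$$Z_a=Z_*\cup\bigcup_i\{x\in Y_i:G_i(x,a)=0\}.$$
This set is closed and has bounded complexity. Its dimension is less than $e$, since $G_i(x_i,a)\ne0$. By assumption, (1) holds for some compact $E_a\subset Y\setminus Z_a$ and some constant $C_a$.

The sets $E_a\cap Y_i=E_a\cap\overline{Y_i}$ are compact and cover $E_a$. So there is an open polydisc $O_a$ around $a$, of radius $r_a$, with $(E_a\cap Y_i)\times\overline{O_a}\subset\Omega_i$ for all $i$. On these compact sets the leading coefficient of $H_i$ does not vanish, so all roots have modulus at most some $L_a$.

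The degree and the number of distinct roots are constant there. By continuity of roots, a root of multiplicity $\nu$ therefore persists locally with multiplicity $\nu$. It is a simple root of $\partial_y^{\nu-1}H_i$, and so is holomorphic in $u$. As $O_a$ is simply connected, we obtain:

(R) For $x\in E_a\cap Y_i$, the distinct roots of $H_i(x,u,\cdot)$ are holomorphic functions of $u\in O_a$. They are nowhere equal and have modulus at most $L_a$.

The constants $C_a,r_a,L_a$ depend on $\mu$. They will not enter the final bound.

*Step 2: $\Phi$ is real analytic where $\sigma\ne0$.* Let $a$ be real with $\sigma(a)\ne0$, and let $x\in E_a$. By (2), (R) and continuity, $K(x,\cdot)$ agrees with a single root on the real part of $O_a$. So
$$K(x,u)=\sum_\gamma b_\gamma(x)(u-a)^\gamma,\qquad |b_\gamma(x)|\le L_ar_a^{-|\gamma|}.$$
Each $b_\gamma$ is a uniform limit on $E_a$ of difference quotients of the functions $K(\cdot,u)$. By (1) it is the restriction of a unique $\hat b_\gamma\in W$, of norm at most $C_aL_ar_a^{-|\gamma|}$. The series $\sum\hat b_\gamma(u-a)^\gamma$ thus converges in $W$. For real $u\in O_a$ it agrees with $\Phi(u)$ on $E_a$, and by (1) it equals $\Phi(u)$.

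*Step 3: the singular points do not move with $x$.* Keep this $a$, fix $v\in\mathbb R^m$, and let $\Sigma=\{t\in\mathbb C:\sigma(a+tv)=0\}$. This set omits $0$ and has at most $\deg\sigma$ points. We show that the $W$-valued germ $t\mapsto\Phi(a+tv)$ continues along every path in $\mathbb C\setminus\Sigma$.

A holomorphic map $\Psi$ from a disc (or from $\mathbb C$) to $W$ is given by one power series, which converges absolutely in $L^2(\mu)$ and hence in $L^1(\mu)$. For almost every $x$ it therefore defines a scalar holomorphic function $\Psi_x$ on the same domain. Identities between such maps pass to almost every $x$, as they can be checked at countably many $t$.

Call $\Psi$ *admissible* if $H_i(x,a+tv,\Psi_x(t))\equiv0$ for all $i$ and almost every $x\in Y_i$. Our germ is admissible by (2). Continuation preserves admissibility, by the identity theorem.

For $t_0\notin\Sigma$ put $a'=a+t_0v$, and choose a disc $\Delta\subset\mathbb C\setminus\Sigma$ around $t_0$ with $a+\Delta v\subset O_{a'}$. We claim that every admissible germ $\Psi$ at any point of $\Delta$ extends to all of $\Delta$. Let $\zeta$ map the unit disc conformally onto $\Delta$, sending $0$ to that point, and write
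$$\Psi(\zeta(w))=\sum_j g_jw^j,\qquad g_j\in W.$$
For almost every $x\in E_{a'}$, the germ $\Psi_x$ coincides with one of the roots in (R). So it extends to $\Delta$ with modulus at most $L_{a'}$, and Cauchy's estimate gives $|g_j(x)|\le L_{a'}$. By (1), $\|g_j\|\le C_{a'}L_{a'}$ for all $j$. The series converges on the unit disc, which proves the claim.

Every path in $\mathbb C\setminus\Sigma$ splits into finitely many pieces that each lie in such a disc, so the continuation exists. By the monodromy theorem our germ lifts to a holomorphic map on the universal cover of $\mathbb C\setminus\Sigma$, which is a disc or the plane. Passing to scalar functions on this cover shows that, for almost every $x\in E_a$, the germ $t\mapsto K(x,a+tv)$ continues along every path in $\mathbb C\setminus\Sigma$.

*Step 4: the rank.* For $x\in E_a\cap Y_i$ this germ satisfies the non-zero equation $H_i(x,a+tv,y)=0$, of bounded degree. So almost all these germs lie in the space $\mathcal E$ of Lemma 4.3, with $\omega$ bounded. On $\mathcal E$, each Taylor coefficient is a fixed linear combination of those of order at most $\omega$. By (1) the same relations hold in $W$ between the coefficients $\sum_{|\gamma|=j}\hat b_\gamma v^\gamma$. These therefore all lie in
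$$T=\operatorname{span}\{\hat b_\gamma:|\gamma|\le\omega\}.$$
The space $T$ does not depend on $v$, so $\Phi(u)\in T$ for all real $u$ near $a$. By Step 2 this extends to the component of $a$ in $\{u\in\mathbb R^m:\sigma(u)\ne0\}$. There are boundedly many components, their union is dense, and $\Phi$ is continuous. As $\dim T\le\binom{\omega+m}{m}$, the span of $\Phi(\mathbb R^m)$ has bounded dimension. q.e.d.

It follows that any failure of separation is already visible on a set of bounded rank.

**Theorem 4.1** There is an $R=R(n,c)$ with the following property. If non-empty compact sets $A,B\subset X$ are not $(k+2\dim X)$-separable, they contain non-empty compact sets $A',B'$ that are not $k$-separable and whose union has rank at most $R$.

Proof: Lemma 4.1 gives twins of order $k+2\dim X$, supported in $Y=X$. Suppose we have twins of order $k+2\dim Y$, supported in a closed semialgebraic $Y$ of bounded complexity. If $\dim Y=0$, then $Y$ has boundedly many points and hence bounded rank. Otherwise apply Lemma 4.4 to the average of the twins. Either its support has bounded rank, or Lemma 4.2 gives twins of order $k+2\dim Z$ in a set $Z$ of lower dimension and bounded complexity.

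This process ends after at most $n$ steps, so all bounds depend only on $n$ and $c$. Take for $A'$ and $B'$ the supports of the last twins. q.e.d.

We can now state the main result.

**Theorem 4.2** Assume Conditions 3.1 and 3.2.

1. If Condition 3.3 holds, there is a degree $k=k(n,c)$ such that every problem is $k$-separable.
2. If Condition 3.3 fails, then for every $k$ and every $\varepsilon\in(0,\frac12)$ there is a finite problem on which each classifier from $V_k$ errs on at least a fraction $\frac12-\varepsilon$ of the objects.
3. If every finite problem is $k$-separable, then every problem is $(k+2\dim X)$-separable.

Proof: 1. For objects $x_1,\dots,x_r$ with linearly independent rows, let

$$\Lambda=\Big\{\lambda\in\mathbb R^r:\ \exists x\in X\ \forall p\in X\ \ D(x,p)=\sum_i\lambda_iD(x_i,p)\Big\}.\tag{3}$$

This set is finite by Condition 3.3. For $r\le R$ it has bounded complexity by F1, and so at most $M=M(n,c)$ points by F2. Thus a set of rank at most $R$ has at most $M$ different rows.

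On such a set every function of the row is the restriction of an element of $V_{M-1}$. Indeed, for two different rows there is an affine function of a single $D(\cdot,p)$ that is $1$ on the first and $0$ on the second. A product of at most $M-1$ such functions is the indicator of a row. So every problem of rank at most $R$ is $(M-1)$-separable. By Theorem 4.1 we can take $k=M-1+2n$.

2. Some set of finite rank $r$ contains $N$ objects with different rows, for every $N$. On these objects $V_k$ has dimension at most $h=\binom{r+k}{k}$. The sets $\{P>0\}$ then have VC dimension at most $h$, and by Sauer's lemma they give at most $(N+1)^h$ labellings. By Hoeffding's inequality, a random labelling agrees with a given one on more than $(\frac12+\varepsilon)N$ objects with probability at most $e^{-2\varepsilon^2N}$. For large $N$ some labelling does so with none of them. Both of its classes are non-empty, since $V_k$ contains the constants.

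3. By part 2, Condition 3.3 holds. A problem of finite rank then has finitely many rows. The elements of $V_k$ depend only on the row, so this problem is $k$-separable. Apply Theorem 4.1. q.e.d.

## 5 Remarks

Condition 3.3 is easy to verify for the measures used in practice. A *pseudo-metric* $\rho$ is a metric that may vanish for different objects. Its *zero classes* are the sets $\{y:\rho(x,y)=0\}$.

**Lemma 5.1** Let $\gamma$ map an interval into $X$. If $\rho(\gamma(s),\gamma(t))=O(|s-t|^2)$ as $t\to s$, for each $s$, then $\gamma$ stays in one zero class.

Proof: By the triangle inequality, $t\mapsto\rho(\gamma(t_0),\gamma(t))$ has derivative zero everywhere. q.e.d.

**Corollary 5.1** Assume Conditions 3.1 and 3.2. Suppose that $D(x,x)=0$ and that $D\ge\rho$ for a pseudo-metric $\rho$, each zero class of which has finitely many different rows of $D$. Then Condition 3.3 holds. In particular it holds if $D$ is itself a pseudo-metric.

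Proof: If the condition fails, some set (3) is infinite. It then contains an injective semialgebraic curve $\lambda(s)$. By F3 there is a semialgebraic curve $\gamma$ of objects with different rows such that
$$D(\gamma(s),\gamma(t))=\sum_i\lambda_i(s)\,D(x_i,\gamma(t)).$$
For $s,t$ in a suitable subinterval the right side is $C^2$. It is non-negative and vanishes for $s=t$, so it is $O(|s-t|^2)$. By Lemma 5.1, one zero class has infinitely many rows, a contradiction. If $D=\rho$, each zero class has a single row. q.e.d.

For example, let the objects be lists of $N$ points in a cube. The Hausdorff, discrete Fréchet, optimal assignment and Procrustes distances are continuous semialgebraic pseudo-metrics. The modified Hausdorff distance [11] and dynamic time warping with Euclidean costs are not metric. Both are at least $1/N$ times the Hausdorff distance, whose zero classes are finite. So each of these six measures has a fixed degree.

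Squared distances behave differently. Let $X$ be a ball around $0$ and let $D(x,p)=\min_g|x-gp|^2$, where $g$ runs over a compact group of orthogonal maps. For $t\ge0$,
$$D(tx_0,p)=t^2|x_0|^2-2t\max_g\langle x_0,gp\rangle+|p|^2 .$$
A radius of the ball thus has rank at most three, and no degree suffices.

This defect can always be repaired without changing the nearest neighbour rule. Power transformations have been used empirically to improve dissimilarity spaces [12], and the next result gives a reason for them.

**Corollary 5.2** Assume Conditions 3.1 and 3.2. Let $D\ge0$ vanish exactly for $x=y$. Then $D^{1/q}$ satisfies Conditions 3.1–3.3 for some positive integer $q$.

Proof: The Łojasiewicz inequality [8, Section 2.6] gives $|x-y|^q\le C\,D(x,y)$ on $X\times X$, for some $q$ and $C$. Apply Corollary 5.1 to $D^{1/q}$. q.e.d.

Three examples show the limits of Theorem 4.2.

*The degree must grow with the number of parameters.* For the city block distance on $[0,1]^n$, each $D(\cdot,p)$ is affine on $\{0,1\}^n$. The uniform measures on the even and the odd vertices are therefore twins of order $n-1$. This is the parity example of Minsky and Papert [13].

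*Continuity is not enough, even for a metric with one parameter.* Write the points of the Cantor set as $x=\sum_j2\cdot3^{-j}x_j$ with $x_j\in\{0,1\}$, and extend each digit $x_j$ to $[0,1]$ linearly across the gaps. Then
$$D(x,y)=\sum_j2\cdot3^{-j}|x_j-y_j|\ \ge\ |x-y|$$
is a continuous metric on $[0,1]$. On the Cantor points with $x_j=0$ for $j>N$, each $D(\cdot,p)$ is affine in $x_1,\dots,x_N$. Parity requires degree $N$, for every $N$. So the conditions of [1] do not imply a fixed degree.

*Semialgebraic cannot be replaced by analytic.* On the complex unit circle let
$$D(x,y)=\sum_{j\ge0}e^{-2^j}\,\big|x^{2^j}-y^{2^j}\big|^2 .$$
This function is real analytic. Up to constant factors, the monomials $x^{2^j}$ are Fourier coefficients of the row of $x$. On a set of finite rank they are thus linearly dependent, so the set is finite and Condition 3.3 holds. On the $2^N$-th roots of unity, however, $V_k$ has dimension at most $(2N+1)^k$, which is less than $2^N$ for large $N$. A non-zero signed measure on these points then annihilates $V_k$. Its normalised positive and negative parts are twins with disjoint supports.

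## 6 Non-algebraic measures

For measures that dominate a metric, the singularity on the diagonal can replace the complex analysis. This allows a larger class of formulas, and prototypes close to the classes.

An *o-minimal structure* on the real field is a class of sets, called definable, that contains the semialgebraic sets, is closed under first-order definitions, and whose subsets of $\mathbb R$ are finite unions of points and intervals. We use its standard properties: $C^r$ cell decomposition, the dimension formulas for fibres and frontiers, and the uniform bound on the size of the finite members of a definable family [9].

**Theorem 6.1** Assume Condition 3.1, with $X$ and $D$ definable in an o-minimal structure. Suppose that $D(x,x)=0$ and that $D\ge\rho$ for a pseudo-metric $\rho$ with finite zero classes. Then there is a $k$ such that all non-empty compact $A,B$ with $D>0$ on $A\times B$ are $k$-separable. The prototypes can be taken from any neighbourhood $U$ of $A\cup B$ in $X$.

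Proof: Restrict the prototypes to $U$ and put $r=n+3$. Let twins of order at least two be supported in a closed definable $Y$ of dimension $e\ge1$, and let $\mu$ be their average. Define the following sets.

* $Y^\circ$ consists of the points near which $Y$ is a $C^r$ manifold of dimension $e$. Its complement in $Y$ is closed, of dimension less than $e$.
* $S$ consists of the points of $Y^\circ\times Y^\circ$ near which the restriction of $D$ is not $C^r$. It is relatively closed, of dimension less than $2e$. Put $S_p=\{x:(x,p)\in S\}$.
* $T$ consists of the $x\in Y^\circ$ with $D(x,q)=O(|x-q|^2)$ as $q\to x$ in $Y$. It is finite, for otherwise it would contain a $C^1$ arc, contrary to Lemma 5.1.

Let $Z$ be the closure of $(Y\setminus Y^\circ)\cup T\cup\{p:\dim S_p=e\}$. It has dimension less than $e$. If $\mu$ is supported in $Z$, replace $Y$ by $Z$.

Otherwise take $p\in\operatorname{supp}\mu\setminus Z$. The set $Z_p=(Y\setminus Y^\circ)\cup S_p$ is closed, of dimension less than $e$. We claim that $\mu$ can be focused on it.

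If not, (1) holds for a compact $E\subset Y\setminus Z_p$. As $D$ is $C^r$ near $E\times\{p\}$, the map $q\mapsto D(\cdot,q)$ is $C^r$ into $L^2(\mu|_E)$ on a coordinate ball around $p$ in $(Y\cap U)\setminus Z$. By (1) it is also $C^r$ into $L^2(\mu)$.

Multiply this map by a smooth cut-off that equals one on a smaller ball $O$ around $p$, and expand it in a Fourier series. The coefficients $b_\xi\in L^2(\mu)$, $\xi\in\mathbb Z^e$, have norm $O(|\xi|^{-r})$. Since $r-2>e$, the sum $\sum_\xi|\xi|^2|b_\xi(x)|$ is finite for almost every $x$. For these $x$ the function $D(x,\cdot)$ is $C^2$ on $O$. As $\mu(O)>0$, one such $x$ lies in $O$. The function has its minimum zero at $x$, so $x\in T\subset Z$. This contradiction proves the claim.

By Lemma 4.2 we can replace $Y$ by $Z_p$, at a cost of two orders. Starting from $X$, we reach a finite set after at most $n$ replacements. Each new set is defined from the previous one and $p$ by one of finitely many fixed formulas. The final sets therefore belong to finitely many definable families, and have at most $M$ points, with $M$ independent of $A,B,U$.

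Twins of order $M+2n$ would thus give twins of order $M$ on sets $A'\subset A$ and $B'\subset B$ with $|B'|\le M$. This is impossible, as $\prod_{b\in B'}D(\cdot,b)$ is positive on $A'$ and zero on $B'$. Lemma 4.1 finishes the proof. q.e.d.

The theorem covers the square root of the Jensen–Shannon divergence between histograms, since the exponential field is o-minimal [14]. It also covers the geodesic distance on every compact connected real analytic Riemannian manifold. That distance is subanalytic [15], and compact subanalytic sets are definable in an o-minimal structure.

## 7 The decision function

It remains to find the classifier from examples. We apply the linear programming machine of [16, 2] to monomials in the dissimilarities.

Let $p_1,p_2,\dots$ be prototypes, which need no labels. Let $x_1,x_2,\dots$ be training objects, with label $\ell_i=1$ in $A$ and $\ell_i=-1$ in $B$.

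**Definition 7.1** Consider the polynomials $f$ of degree at most $k$ in $D(\cdot,p_1),\dots,D(\cdot,p_N)$ with $\ell_if(x_i)\ge1$ for all $i\le N$. Let $f_N$ be one that minimises the sum of the absolute values of the coefficients.

**Theorem 7.1** Assume Condition 3.1 and let $(A,B)$ be a $k$-separable problem. If the $p_i$ are dense in $X$ and the $x_i$ are dense in $A\cup B$, then for all large $N$ the function $f_N$ exists and classifies every object of $A\cup B$ correctly. If the two sequences are i.i.d. with supports $X$ and $A\cup B$, the probability that $f_N$ fails to do so decreases exponentially in $N$.

Proof: Scale a separating polynomial $P$ so that $|P|\ge2$ on $A\cup B$. Let $q_1,\dots,q_r$ be its prototypes and $L$ its coefficient sum. By uniform continuity of $D$ there is a positive $\eta<\operatorname{dist}(A,B)$ with two properties.

* Moving each $q_j$ by less than $\eta$ changes $P$ by less than one.
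* Every polynomial of degree at most $k$ and coefficient sum at most $L$, in any prototypes, varies by less than one between objects closer than $\eta$.

For large $N$, each $q_j$ is within $\eta$ of some $p_i$ with $i\le N$. The program is then feasible, with minimum at most $L$. Also each $x\in A\cup B$ is within $\eta$ of some $x_i$ with $i\le N$. This $x_i$ lies in the same class as $x$, and $\ell_if_N(x)>\ell_if_N(x_i)-1\ge0$.

Both requirements are met once the sequences have visited finitely many fixed non-empty relatively open sets. In the random case each of these has positive probability. q.e.d.

The degree from Theorem 4.2 can be used in this program for all problems. The prototypes may lie outside the classes. If the classes are semialgebraic and $D$ is as in Corollary 5.1, one can instead take $X=A\cup B$ and $p_i=x_i$, as in [1]. The degree then depends on the number and the degrees of the polynomials that describe $D$ and the classes. It does not depend on their coefficients, and so not on the gap.

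## 8 Discussion

For semialgebraic measures, the choice between zero error at a fixed degree and near guessing is decided by one condition on the rank. The condition requires no symmetry, triangle inequality or Euclidean embedding. The result also applies to overlapping classes. If Condition 3.3 holds and different objects have different rows, classifiers of the fixed degree come arbitrarily close to the Bayes error of any distribution, because the two Bayes regions contain compact sets of almost full measure.

The general bound on the degree comes from quantifier elimination and is very large. Part 3 of Theorem 4.2 reduces the search for a good bound to finite training sets. We give no bound on the number of prototypes, which depends on the problem. Two questions remain open: whether a fixed degree also approximates all continuous functions of the row uniformly, and whether, for semialgebraic metrics and arbitrary compact classes, the prototypes can be taken from the classes themselves.
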